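# Benign overfitting with two Sobolev norms: A hidden loss and a critical intrinsic dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caron and Chrétien [2021] exhibit an accurate interpolant of noisy data in a Sobolev class, with an error bound that improves as the intrinsic dimension decreases. That interpolant depends on the unknown regression function. We study the interpolant selected from the data alone by the usual norm of $W^{k,p}(\mathbb R^d)\cap W^{l,q}(\mathbb R^d)$, where $kp<d<lq$. We assume Ahlfors $\nu$-regular inputs, a Hölder regression function and independent sub-Gaussian noise. When $\nu$ exceeds an explicit threshold, the interpolant converges at a polynomial rate to the best predictor for the loss $|\cdot|^r$, where $r$ is determined by the Sobolev exponents. In this regime it is consistent for every centred noise law if and only if $r=2$. When $l-d/q\le1$ the threshold is sharp: below it, some interpolants of asymptotically minimal norm are inconsistent. The convergence result extends to fully connected networks with squared ReLU activation, fixed depth and nearly linear width.

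## 1 Introduction

An overparametrised class usually contains many functions with zero training error, some of which generalise and some of which do not. Caron and Chrétien [2021] find a good one in a Banach space by perturbing the regression function with narrow bumps, and then approximate it by a deep network. This paper asks how much of that picture survives when the interpolant must be chosen from the data.

We answer this question for minimum norm selection in the intersection of a subcritical and a supercritical Sobolev space. The first norm favours narrow bumps and the second favours wide ones, so their competition selects a width without any tuning parameter. The resulting estimator can overfit benignly. However, it minimises a loss which need not be quadratic, and it needs the intrinsic dimension to be *large*.

### 1.1 Statistical setup

#### 1.1.1 The observation model

We observe
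$$Y_i=f^*(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
The $X_i$ are i.i.d. with law $\mu$, compactly supported in $(0,1)^d$. The function $f^*$ is Hölder continuous, with any positive exponent, on $\mathcal D=[0,1)^d$. The $\varepsilon_i$ are i.i.d., independent of the inputs, centred, sub-Gaussian and not almost surely zero. We write $(X,Y,\varepsilon)$ for a fresh observation.

#### 1.1.2 Empirical risk minimisation

Fix integers $k,l\ge1$ and exponents $p,q\in(1,\infty)$ such that
$$\alpha=\frac dp-k>0,\qquad \beta=l-\frac dq>0 .$$
Write $\|f\|_{k,p}^p=\sum_{|\gamma|\le k}\|\partial^\gamma f\|_p^p$, and let $\|\nabla^kf\|_p^p$ be the same sum over $|\gamma|=k$. Our space is
$$\mathcal B=W^{k,p}(\mathbb R^d)\cap W^{l,q}(\mathbb R^d),\qquad \|f\|=\max\{\|f\|_{k,p},\|f\|_{l,q}\}.$$
Its elements are Hölder continuous. The empirical risk minimisers (ERMs) in $\mathcal B$ are the *interpolants*, that is, the functions with $f(X_i)=Y_i$ for all $i$. Since $\mathcal B$ is reflexive and strictly convex, a unique interpolant $\hat f$ has minimal norm $M_n$. An interpolant of norm at most $(1+\eta)M_n$ is an *$\eta$-minimiser*.

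Set $\operatorname{dist}(f,g)=\int\min(1,|f-g|)\,d\mu$. We say that *overfitting is benign* if, for every sequence $\eta_n\to0$, the supremum of $\operatorname{dist}(f,f^*)$ over all $\eta_n$-minimisers tends to zero in probability.

### 1.2 Generalisation of interpolants

For a single Sobolev norm, the known results are negative. Rakhlin and Zhai [2019] and Buchholz [2022] treat Hilbert spaces. Karhadkar et al. [2026] prove that approximate minimisers in $W^{l,q}$ overfit harmfully for full-dimensional data when $d<lq<3d/2$, and they raise the question of other function spaces.

Positive results in fixed dimension have been obtained by building narrow bumps into the method. See Mücke and Steinwart [2019], the kernels with $n$-dependent bandwidth of Haas et al. [2023], and the renorming discussed by Kur and Bizeul [2026]. Such constructions can reach minimax or nearly minimax rates, which we do not claim here. Our aim is to determine what a classical norm does by itself.

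We follow the strategy of Koehler et al. [2021] for Gaussian linear models, which pairs a sharp bound for all interpolants with a sharp estimate of the minimal norm. Shamir [2022] and Barzilai and Shamir [2026] show that minimum norm interpolation can target an unintended loss in high-dimensional linear models. The emergence of a bulk term from many small obstacles is familiar in homogenisation, see Cioranescu and Murat [1997].

### 1.3 Intrinsic dimension and distances between samples

**Assumption 1.** *There are $\nu\in(0,d]$ and $C_\mu\ge1$ such that*
$$C_\mu^{-1}s^\nu\le\mu(B(x,s))\le C_\mu s^\nu\qquad\text{for all }x\in\operatorname{supp}\mu,\ 0<s\le1 .$$

This assumption is in force throughout. It covers densities bounded above and below on cubes or compact smooth submanifolds, as well as many fractals.

Two distances will matter. A typical sample lies at distance about $n^{-1/\nu}$ from its nearest neighbour, while the closest pair lies at distance about $n^{-2/\nu}$. Caron and Chrétien [2021] define their exponent through the closest pair, so it corresponds to half of ours.

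Constants $c,C>0$ may change from line to line. They depend on the model and on parameters declared fixed, but never on $n$. "With high probability" means with probability at least $1-n^{-c}$ for all large $n$.

## 2 Main results

Define
$$\theta=\frac{\beta}{\alpha+\beta},\qquad \frac1r=\frac\theta p+\frac{1-\theta}q,\qquad \nu_*=\frac{\alpha+\beta}{1/p-1/q},$$
with $\nu_*=\infty$ if $p\ge q$. For $p<q$ we have
$$\frac1p-\frac\alpha{\nu_*}=\frac1r=\frac1q+\frac\beta{\nu_*}.\tag{1}$$
To interpret these numbers, consider $n$ disjoint bumps of height one and width $\sigma$. Their two norms are of order $n^{1/p}\sigma^\alpha$ and $n^{1/q}\sigma^{-\beta}$. These balance at $\sigma=n^{-1/\nu_*}$, with common value $n^{1/r}$.

We also need the sharp Gagliardo–Nirenberg constant
$$G=\inf\big\{\|\nabla^ku\|_p^\theta\,\|\nabla^lu\|_q^{1-\theta}:\ u\in C_c^\infty(\mathbb R^d),\ u(0)=1\big\}.$$

### 2.1 A sharp bound for ERMs in the Banach space

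**Theorem 1.** *Assume that $\nu>\nu_*$.*

*(i) Fix $K>0$. With high probability, every interpolant with $\|f\|\le Kn^{1/r}$ satisfies*
$$\mathbb E_{X,Y}\min(|Y-f(X)|,\log n)^r\le\frac{\|f\|^r}{G^r\,n}+n^{-c}.$$

*(ii) Assume also that $\nu>2\beta r$, and fix $z\in\mathbb R$. With high probability, there is an interpolant $f_z$ with*
$$\|f_z-f^*-z\|_{L^r(\mu)}\le n^{-c},\qquad \frac{\|f_z\|^r}{G^r\,n}\le\mathbb E|\varepsilon-z|^r+n^{-c}.$$

In the range of part (ii), the constant in part (i) therefore cannot be improved.

### 2.2 The limit of the ERM and the critical dimension

Let $m$ be the unique minimiser of $z\mapsto\mathbb E|\varepsilon-z|^r$, and let $e_r>0$ be the minimal value. Then $f^*+m$ is the best predictor for the loss $|\cdot|^r$.

**Theorem 2.** *Assume that $\nu>\max(\nu_*,2\beta r)$. With high probability,*
$$M_n=(1+O(n^{-c}))\,G\,(ne_r)^{1/r},$$
*and for all $\eta\in[0,1]$, every $\eta$-minimiser $f$ satisfies*
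$$\operatorname{dist}(f,f^*+m)\le C(\eta^c+n^{-c}),\qquad \|f-f^*-m\|_{L^r(\mu)}\le(\log n)^C(\eta^c+n^{-c}).$$
*In particular, if $r=2$, then $\|\hat f-f^*\|_{L^2(\mu)}\le n^{-c}$.*

The next result gives the corresponding lower bounds.

**Theorem 3.** *Overfitting is not benign, for any admissible $f^*$ and noise law, in each of the following cases:*

*(a) $\nu\le\nu_*$;*

*(b) $\nu_*<\nu<2r\min(\beta,1)$.*

*If $\beta q<\nu\le\nu_*$, the failure affects all approximate minimisers, including $\hat f$. Namely, for fixed $\eta\ge0$ and $\delta>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\delta$, every $\eta$-minimiser has $\operatorname{dist}(f,f^*)\ge c$.*

**Corollary.** *Assume that $\beta\le1$, and exclude the borderline case $\nu=2\beta r>\nu_*$. Then overfitting is benign if and only if*
$$\nu>\max(\nu_*,2\beta r)\qquad\text{and}\qquad\mathbb E\big[\operatorname{sign}(\varepsilon)|\varepsilon|^{r-1}\big]=0 .$$
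*The second condition holds for every admissible noise law if and only if $r=2$.*

*Proof.* The second condition says that $m=0$, so the equivalence follows from Theorems 2 and 3. It holds for $r=2$ because the noise is centred. If $\varepsilon$ equals $2$ with probability $1/3$ and $-1$ otherwise, the expectation is $(2^{r-1}-2)/3$, which vanishes only for $r=2$. ∎

Here are three examples.

| Space | $r$ | $\nu_*$ | $2\beta r$ | Conclusion |
|---|---|---|---|---|
| $W^{2,4/3}\cap W^{1,4}$ on $\mathbb R^3$ | $2$ | $1$ | $1$ | Benign exactly when $\nu>1$ |
| $W^{3,3/2}\cap W^{2,3}$ on $\mathbb R^5$ | $2$ | $2$ | $4/3$ | Benign exactly when $\nu>2$; $\hat f$ is inconsistent on surfaces |
| $W^{2,4/3}\cap W^{1,5}$ on $\mathbb R^3$ | $13/7$ | $13/11$ | $52/35$ | For $\nu>52/35$, $\hat f\to f^*+m$, and $m$ can be nonzero |

The spaces $W^{1,4}(\mathbb R^3)$ and $W^{2,3}(\mathbb R^5)$ alone fall under the negative result of Karhadkar et al. [2026]. Intersecting them with a space too weak to control point values removes the harm.

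### 2.3 Application to deep neural networks

#### 2.3.1 Deep networks

Let $\mathcal F_{L,W}$ consist of the functions in $\mathcal B$ computed by fully connected networks of depth $L$ and width at most $W$, with activation $\varrho(t)=\max(t,0)^2$. The weights are unrestricted. Call $f\in\mathcal F_{L,W}$ a *minimal network* if it interpolates and its norm is within a factor $1+1/n$ of the infimum over interpolants in $\mathcal F_{L,W}$. This definition involves neither $f^*$ nor $\nu$.

#### 2.3.2 Main result

**Theorem 4.** *There is a depth $L=L(d,k,l)$ such that the following holds for each fixed $\zeta>0$, simultaneously for all $W\ge n^{1+\zeta}$.*

*(i) If $\nu>\max(\nu_*,2\beta r)$, then with high probability minimal networks exist and all satisfy $\|f-f^*-m\|_{L^r(\mu)}\le n^{-c}$.*

*(ii) If $\beta q<\nu\le\nu_*$, then for each $\delta>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\delta$, minimal networks exist and all satisfy $\operatorname{dist}(f,f^*)\ge c$.*

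## 3 Proofs

Let $\Delta_i=\min_{j\ne i}|X_i-X_j|$. By Assumption 1,
$$\mathbb P(\Delta_i\le s)\le Cns^\nu .$$
Moreover, each dyadic cube of side $s\le 1$ has mass at most $Cs^\nu$, and at most $Cs^{-\nu}$ of them meet the support.

Let $\psi$ be the centred tensor-product cardinal B-spline of degree $\max(k,l)+1$, rescaled so that $\psi(0)=1$ and its support lies in the open unit ball. An *atom* is a translate of a dilate of $\psi$. For $s\le1$,
$$\|\psi(\cdot/s)\|_{k,p}\le Cs^\alpha,\qquad\|\psi(\cdot/s)\|_{l,q}\le Cs^{-\beta}.$$

In Sections 3.1–3.5 we assume $\nu>\nu_*$. Since $\nu_*=d-(k-l)/(1/p-1/q)$ and $\nu\le d$, this forces $p<q$ and $l<k$.

### 3.1 Polynomial approximation

For a given function $v$, put
$$a(E)=\|\nabla^kv\|_{L^p(E)},\qquad b(E)=\|\nabla^lv\|_{L^q(E)},\qquad [v]=\|v\|_{k,p}^\theta\|v\|_{l,q}^{1-\theta}\le\|v\|.$$
Let $\lambda=\theta r/p$, so that $1-\lambda=(1-\theta)r/q$. For disjoint sets $E_i$, Hölder's inequality gives
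$$\sum_i\big(a(E_i)^\theta b(E_i)^{1-\theta}\big)^r\le[v]^r.\tag2$$

Let $E$ be a cube of side $t$ or an annulus with radii $t/2$ and $t$. Annuli are connected because $d>kp>1$. Let $P_Ev$ be the $L^2(E)$ projection of $v$ onto polynomials of degree less than $k$. The Bramble–Hilbert lemma (Dupont and Scott [1980]) gives
$$\|\nabla^j(v-P_Ev)\|_{L^p(E)}\le Ct^{k-j}a(E),\qquad\|\nabla^j(v-P_Ev)\|_{L^q(E)}\le Ct^{l-j}b(E),\tag3$$
for $j\le k$ and $j\le l$ respectively. Suppose that two such sets $E,E'$ lie in a ball or cube $F$, and that all three have size comparable to $t$. The same lemma on $F$ and the equivalence of norms on polynomials give
$$\|P_Ev-P_{E'}v\|_{L^\infty(F)}\le Ct^{-\alpha}a(F).\tag4$$

For a cube $Q$ of side $t$ we also have
$$\|v-P_Qv\|_{L^\infty(Q)}\le C\min\{t^\beta b(Q),\ a(Q)^\theta b(Q)^{1-\theta}\}.\tag5$$
The first bound follows from (3) and Sobolev embedding. For the second, descend dyadically to a subcube of side $t'\le t$. Summing (4) and using the first bound there gives $C(t'^{-\alpha}a(Q)+t'^\beta b(Q))$. Now balance the two terms. If the balancing value of $t'$ exceeds $t$, the first bound already suffices.

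Applying (5) to compactly supported $v$ and letting $Q$ grow shows that $G>0$.

### 3.2 Localising the sharp inequality

Define
$$\mathcal J(v;E)=\lambda\,a(E)^p+(1-\lambda)\,b(E)^q .$$
By mollification and the weighted AM–GM inequality, every compactly supported $w\in\mathcal B$ satisfies
$$G^r|w(0)|^r\le\|\nabla^kw\|_p^{\theta r}\|\nabla^lw\|_q^{(1-\theta)r}\le\mathcal J(w;\mathbb R^d).\tag6$$

An ordinary cutoff would lose a constant factor in (6). The next lemma loses only a polynomially small amount. It combines cutting on a well-chosen annulus, as in Ansini and Braides [2002], with the hole-filling iteration of Widman [1971]. Write $B_t=B(0,t)$, and let $P_t$ be the projection of $v$ on the annulus $B_t\setminus\overline{B_{t/2}}$.

**Lemma 1.** *Let $R$ be large, let $\rho\ge R^2$, and suppose that $a(B_\rho),b(B_\rho)\le1$. There is $w\in\mathcal B$, supported in $B_R$, with*
$$\mathcal J(w;\mathbb R^d)\le1+CR^{-c},\qquad|w(0)-v(0)+P_\rho(0)|\le CR^{-c}.$$

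*Proof.* Consider the radii $t=2^{-j}\rho$ in $[\sqrt R,R]$. There are $N\ge\frac12\log_2R-1$ of them. Summing (4) gives
$$\|P_t-P_\rho\|_{L^\infty(B_t)}\le Ct^{-\alpha}.$$
By (3), $\nabla^lP_\rho$ is bounded in $L^q$ on the outer annulus. Equivalence of norms on polynomials then yields
$$\|\nabla^lP_t\|_{L^q(B_t)}\le Ct^{-\alpha-\beta}+C(t/\rho)^{d/q}\le CR^{-c}.$$

Take $\chi\in C_c^\infty(B_1)$ equal to one on $B_{1/2}$, and set $w_t=\chi(\cdot/t)(v-P_t)$. Each $w_t$ satisfies the required estimate at the origin. Put $e(t)=\mathcal J(v;B_t)\le1$. On $B_{t/2}$ we use $\nabla^kP_t=0$ and the last display. On the annulus we use (3) and the Leibniz rule. This gives
$$\mathcal J(w_t;\mathbb R^d)\le e(t/2)+C_0\big(e(t)-e(t/2)\big)+CR^{-c}.$$

Let $\xi=3(1+1/C_0)^{-N}$, so that $\xi\le CR^{-c}\le1$. Suppose that $e(t/2)+C_0(e(t)-e(t/2))>1+\xi$ at all $N$ radii. Then $H(t)=1+\xi-e(t)$ satisfies $H(t/2)\ge(1+1/C_0)H(t)$ at each of them. Since $\xi\le H\le2$, we obtain $2\ge(1+1/C_0)^N\xi=3$, a contradiction. Hence one of the $w_t$ has the required energy. ∎

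**Lemma 2.** *Let $Q$ be a cube of side $\rho$, let $x\in Q$ and let $\xi\in(0,1]$. With $a=a(3Q)$ and $b=b(3Q)$,*
$$|v(x)-P_Qv(x)|\le\frac{1+\xi}G\,a^\theta b^{1-\theta}+C\xi^{-C}\rho^{-\alpha}a .$$

*Proof.* If $ab=0$, the left side vanishes. Otherwise we may assume $x=0$ and $a=b=1$, since the claim is invariant under translations, dilations and scalar multiples. By (5), the left side is then at most $C$.

For large $\rho$, apply Lemma 1 with $R=\sqrt\rho$ on $B_\rho\subset3Q$. Together with (4) and (6), it bounds the left side by $1/G+C\rho^{-c}$. This proves the claim unless $\rho\le C\xi^{-1/c}$. In that case the last term of the claim absorbs the bound $C$. ∎

**Lemma 3.** *For large $R$ there is a linear combination $U$ of at most $R^C$ atoms, supported in $B_{2R}$, such that*
$$U(0)=1,\qquad\|U\|_\infty\le C,\qquad\max\{\|\nabla^kU\|_p,\|\nabla^lU\|_q\}\le G(1+CR^{-c}).$$

*Proof.* By scaling, there is $v\in C_c^\infty$ with both seminorms equal to one and $v(0)\ge1/G-1/R$. Apply Lemma 1 with $\rho$ so large that $P_\rho=0$. All three terms of (6) then equal $1+O(R^{-c})$. Since
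$$\lambda x+(1-\lambda)y-x^\lambda y^{1-\lambda}\ge\min(\lambda,1-\lambda)(\sqrt x-\sqrt y)^2,$$
both seminorms of $w$ equal $1+O(R^{-c})$. By (6) and translation, $w$ is bounded uniformly in $R$. Sobolev embedding on unit cubes makes it uniformly Hölder.

Mollify $w$ at scale $1/R$. This does not increase the seminorms, changes $w(0)$ by $O(R^{-c})$, and gives a $C^{k+1}$ norm of order at most $R^{k+1}$.

Spline quasi-interpolation with mesh $h$ approximates any $g\in C_c^{k+1}$ within $Ch\|g\|_{C^{k+1}}$ in $W^{k,\infty}$, using atoms supported within $Ch$ of $\operatorname{supp}g$ (Schumaker [2007]). Apply this with $h=R^{-C}$ for large $C$, and divide by the value at the origin. ∎

### 3.3 Proof of Theorem 1(i)

Put $\ell_n(y)=\min(|y|,\log n)^r$. Both its supremum and its Lipschitz constant are $O(\log^rn)$. Let $Z$ denote either $Y$ or the constant $0$. We prove that, with high probability,
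$$\mathbb E_{X,Z}\,\ell_n(Z-v(X))\le\frac{[v]^r}{G^rn}+n^{-c}\tag7$$
for all $v$ such that $\|v\|\le Kn^{1/r}$ and $v(X_i)=Z_i$ for every $i$.

**Two scales.** Fix $\nu'\in(\nu_*,\nu)$ and a small $\kappa>0$. Choose dyadic lengths $\rho\asymp n^{-1/\nu'}$ and $s\asymp n^{-(1-\kappa)/\nu}$. By (1), we have $1/p-\alpha/\nu>1/r$ and
$$\rho^{-\alpha}n^{1/r-1/p}\le n^{-c},\qquad s^{\nu/p-\alpha}n^{1/r}\le n^{-c}.\tag8$$
Call $i$ *isolated* if $\Delta_i>4\sqrt d\,\rho$. Since $n\rho^\nu\le n^{-c}$, Markov's inequality shows that, with high probability, at most $n^{1-c}$ indices are not isolated.

**The fine scale.** Let $\Pi_tv$ equal $P_Qv$ on each dyadic cube $Q\subset\mathcal D$ of side $t$. Let $Q_i$ be the cube of side $\rho$ containing $X_i$. The cubes $3Q_i$ of isolated indices are disjoint, so
$$\frac1n\sum_{i\text{ isolated}}a(3Q_i)\le n^{-1/p}\|v\|.$$
Apply Lemma 2 at these indices, taking $\xi=n^{-c'}$ with $c'$ small enough. With (2) and (8), we obtain
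$$\frac1n\sum_{i=1}^n\ell_n(Z_i-\Pi_\rho v(X_i))\le\frac{[v]^r}{G^rn}+n^{-c}.\tag9$$

**Passing to the coarse scale.** Suppose that a measure $\tau$ gives mass at most $\omega$ to each dyadic cube of side $t$. Then (4) gives
$$\|\Pi_{t/2}v-\Pi_tv\|_{L^p(\tau)}\le Ct^{-\alpha}\omega^{1/p}\|v\|.$$
For $\mu$ we may take $\omega=Ct^\nu$. For the empirical measure $\mu_n$, Bernstein's inequality and a union bound allow $\omega=C(t^\nu+\log n/n)$ for all dyadic $t\in[\rho,s]$, with high probability. Also $\Pi_tv\to v$ uniformly as $t\to0$, by (5). Summing the geometric series and using (8), we get
$$\|v-\Pi_sv\|_{L^p(\mu)}+\|\Pi_\rho v-\Pi_sv\|_{L^p(\mu_n)}\le n^{-c}.\tag{10}$$

**The coarse scale.** On the support of $\mu$, the function $\Pi_sv$ belongs to a fixed linear space $V$ of dimension $O(n^{1-\kappa})$. The sets $\{(x,z):|z-g(x)|>u\}$, with $g\in V$ and $u>0$, form a class of VC dimension $O(n^{1-\kappa})$. By the Vapnik–Chervonenkis inequality, with high probability their empirical and true probabilities differ uniformly by $O(\sqrt{n^{-\kappa}\log n})$.

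Integrating over $u$, the empirical and true means of $\ell_n(Z-g(X))$ differ by at most $n^{-c}$ for all $g\in V$. Combining this with (9) and (10) proves (7). ∎

### 3.4 Proof of Theorem 1(ii)

Keep $\rho$ and the notion of isolation from above. Let $R=n^{\kappa}$, for a new small $\kappa>0$. Since $f^*$ is Hölder, there is a spline $g$ of mesh $1/R$, made of $O(R^d)$ atoms, with $\|g\|\le CR^k$ and $|g-f^*-z|\le CR^{-c}$ on $\mathcal D$.

Put $t_i=Y_i-g(X_i)$ and $S=(\sum_i|t_i|^r)^{1/r}$. With high probability,
$$\max_i|t_i|\le\log n,\qquad S^r=n\big(\mathbb E|\varepsilon-z|^r+O(n^{-c})\big).$$
Set
$$\pi_i=|t_i|^r/S^r,\qquad\sigma_i=\pi_i^{1/\nu_*},\qquad\sigma=n^{-1/\nu_*},\qquad s_i=\min(\sigma,\Delta_i/2).$$
With $U$ from Lemma 3, and omitting terms with $t_i=0$, define
$$f_z=g+\sum_{i\text{ isolated}}t_i\,U\Big(\frac{\cdot-X_i}{\sigma_i}\Big)+\sum_{i\text{ not isolated}}t_i\,\psi\Big(\frac{\cdot-X_i}{s_i}\Big).\tag{11}$$
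For small $\kappa$ we have $2R\sigma_i\le\rho$. The bumps are therefore disjoint, and $f_z$ interpolates. Their total contribution to $\|\cdot\|^r_{L^r(\mu)}$ is at most $Cn\rho^\nu\log^rn\le n^{-c}$. It remains to bound $\|f_z\|$.

**Isolated points.** By (1),
$$|t_i|\sigma_i^\alpha=S\pi_i^{1/p},\qquad|t_i|\sigma_i^{-\beta}=S\pi_i^{1/q}.$$
Since $\sum_i\pi_i=1$, both seminorms of the first sum in (11) are at most $GS(1+CR^{-c})$. By Poincaré's inequality on balls of radius $\rho$, the lower derivatives cost only a further factor $1+C\rho$.

**The other points.** The $p$-th power of the $W^{k,p}$ norm of the second sum is at most $Cn^{1-c}\sigma^{\alpha p}\log^pn\le n^{p/r-c'}$. The $q$-th power of its $W^{l,q}$ norm is at most
$$C\log^qn\,\Big(n^{q/r-c}+\sum_{i:\,\Delta_i<2\sigma}\Delta_i^{-\beta q}\Big).$$
With high probability, no pair of samples is closer than $s_0=n^{-2/\nu-\kappa}$. Consider the sum of $|X_i-X_j|^{-\beta q}$ over pairs at distance in $[s_0,2\sigma]$. Splitting this range dyadically bounds its expectation by
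$$Cn^2\log n\,\big(\sigma^{\nu-\beta q}+s_0^{\nu-\beta q}\big)=C\log n\,\big(n^{q/r+1-\nu/\nu_*}+n^{2\beta q/\nu+\kappa(\beta q-\nu)}\big).$$
For small $\kappa$, both exponents are below $q/r$, because $\nu>\nu_*$ and $\nu>2\beta r$. By Markov's inequality, the second sum in (11) has norm at most $n^{1/r-c}$ with high probability.

The same bound holds for $g$. Thus $\|f_z\|\le GS(1+n^{-c})$, which proves the claim. Note that $f_z$ uses at most $n^{1+C\kappa}$ atoms, and that $\kappa$ may be taken arbitrarily small. ∎

### 3.5 Proof of Theorem 2

We need one estimate without truncation.

**Lemma 4.** *With high probability, every $v\in\mathcal B$ vanishing on the sample satisfies*
$$\|v\|_{L^r(\mu)}^r\le C(\log n)^{r+3}\,\|v\|^r/n .$$

*Proof.* Take $\|v\|=1$. By (5), there is a deterministic $J\asymp\log n$ such that $|v-\Pi_{2^{-J}}v|\le1/n$ on $\mathcal D$. Write
$$\Pi_{2^{-J}}v=\sum_QD_Q,$$
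where the sum runs over dyadic cubes of generations $0,\dots,J$. Here $D_Q=\mathbf 1_Q(P_Qv-P_{Q'}v)$, where $Q'$ is the parent of $Q$, and the second term is omitted for $Q=\mathcal D$. Applying (5) and (2) in each generation gives $\sum_Q\|D_Q\|_\infty^r\le CJ$.

Given $u\ge1/n$, keep the terms with $\|D_Q\|_\infty>u/(J+1)$. Their number is $N\le CJ^{r+1}u^{-r}$, and their sum $g$ satisfies $|v-g|\le2u$ on $\mathcal D$. The set $\{|g|>2u\}$ thus contains $\mathcal D\cap\{|v|>4u\}$, and it contains no sample point.

For each $N\ge1$, the sets obtainable from $N$ such cubes and arbitrary polynomials of degree less than $k$ have at most $n^{CN}$ traces on any $2n$ points. For a class with at most $T$ such traces, the probability that some member of measure greater than $t\ge8/n$ misses the sample is at most $2T\,2^{-nt/2}$ (Blumer et al. [1989]). A union bound over $N$ shows that, with high probability, for all $v$ and $u$ as above,
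$$\mu(|v|>4u)\le\frac{CN\log n}n\le\frac{C(\log n)^{r+2}}{nu^r}.$$
Since $\|v\|_\infty\le C$, integration over $u\in[1/n,C]$ finishes the proof. ∎

Put $\Lambda=G(ne_r)^{1/r}$. For large $n$ we have $\mathbb E\,\ell_n(\varepsilon-z)\ge e_r-1/n$ for every $z\in\mathbb R$. Indeed, for $|z|\le\frac12\log n$ this follows from the sub-Gaussian tail, and for larger $|z|$ the left side tends to infinity uniformly.

By (7), every interpolant of norm at most $3\Lambda$ therefore satisfies
$$[f]\ge(1-n^{-c})\Lambda.\tag{12}$$
Theorem 1(ii) supplies an interpolant $f_m$ with $\|f_m\|\le(1+n^{-c})\Lambda$. This gives the asymptotics of $M_n$.

Now let $f$ be an $\eta$-minimiser, and put $\eta'=\eta+n^{-c}$. Both Sobolev norms of $f$, of $f_m$ and of their midpoint are at most $(1+C\eta')\Lambda$. The midpoint interpolates, so (12) forces each of its two norms to be at least $(1-C\eta')\Lambda$. The two Sobolev spaces embed isometrically in $L^p$ and $L^q$ spaces, so Clarkson's inequalities give
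$$\|f-f_m\|\le C\eta'^{\,1/\max(2,q)}\,n^{1/r}.$$

The function $f-f_m$ vanishes on the sample. Inequality (7) with $Z=0$ bounds $\operatorname{dist}(f,f_m)$ by $C(\eta^c+n^{-c})$. Lemma 4 gives the same bound in $L^r(\mu)$, up to a power of $\log n$. Since $\|f_m-f^*-m\|_{L^r(\mu)}\le n^{-c}$, the theorem follows. ∎

### 3.6 Proof of Theorem 3

Let $T_n=n^{1/q+\beta/\nu}$.

**Lemma 5.** *For each $K$ there is $c>0$ such that, with probability tending to one, every interpolant with $\|f\|_{l,q}\le KT_n$ has $\operatorname{dist}(f,f^*)\ge c$.*

*Proof.* In this proof polynomials have degree less than $l$, and $D_0$ is the dimension of their space. For a cube $Q$ of positive mass, let $\mu_Q$ be the conditional law on $Q$. Given an integer $N$, call $x\in Q$ *exceptional* if some polynomial $P$ satisfies
$$|P(x)|>\sqrt N,\qquad\mu_Q(|P|>1)\le\frac1{2N}.$$

We claim that exceptional points have $\mu_Q$-measure at most $4D_0/N$. Draw $x_1,\dots,x_N$ independently from $\mu_Q$. Consider the orthogonal projection of $\mathbb R^N$ onto the space of vectors $(P(x_j))_j$. If $x_1$ is exceptional, with witness $P$, then $P(x_1)^2>\sum_{j>1}P(x_j)^2$ with conditional probability at least $1/2$. In that event the first diagonal entry of the projection exceeds $1/2$. By symmetry this entry has mean at most $D_0/N$, and the claim follows.

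Choose $y>0$ with $\pi=\mathbb P(|\varepsilon|>y)>0$. Then choose $N\ge32D_0/\pi$, and $\xi\in(0,1)$ with $(2\sqrt N+1)\xi<y$. Partition $\mathcal D$ into dyadic cubes of side $s\asymp(\delta_0/n)^{1/\nu}$, where $\delta_0$ is a small constant. Call $i$ *useful* if

- $|\varepsilon_i|>y$;
- $X_i$ is not exceptional and is the only sample in its cube;
- this cube has mass at least $c_0s^\nu$.

The cubes of smaller mass have total mass at most $Cc_0$. The point $X_i$ shares its cube with probability at most $C\delta_0$. For small $c_0$ and $\delta_0$, each index is thus useful with probability at least $5\pi/8$. Changing one observation changes the number of useful indices by at most three. So this number is at least $\pi n/2$ with probability tending to one.

Let $v=f-f^*$. By the Bramble–Hilbert lemma and Sobolev embedding, on each cube $Q$ there is a polynomial $P$ with
$$\|v-P\|_{L^\infty(Q)}\le Cs^\beta\|\nabla^lf\|_{L^q(Q)}+o(1).$$
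For large $n$, the right side exceeds $\xi$ on at most $C(K/\xi)^q\delta_0^{\beta q/\nu}n$ cubes. This is at most $\pi n/4$ if $\delta_0$ is small.

At least $\pi n/4$ useful indices lie in the other cubes. For each of them $|P(X_i)|>2\xi\sqrt N$. As $X_i$ is not exceptional,
$$\mu_Q(|v|>\xi)\ge\mu_Q(|P|>2\xi)>\frac1{2N}.$$
Summing over these cubes gives $\mu(|v|>\xi)\ge\pi c_0ns^\nu/(8N)\ge c$. ∎

**Case (a).** The condition $\nu\le\nu_*$ means that $n^{1/p-\alpha/\nu}\le T_n$. If $M_n/T_n$ does not tend to infinity in probability, Lemma 5 shows that $\hat f$ is inconsistent.

Suppose instead that $M_n/T_n\to\infty$ in probability. For $h=c\,n^{-1/\nu}$ with $c$ small, there are $2n$ disjoint balls of radius $h$ centred on the support. Choose $n$ of them that contain no sample, with centres $z_j$, and put
$$u=2\sum_j\psi((\cdot-z_j)/h).$$
Then $u$ vanishes on the sample, $\|u\|\le CT_n$, and $\mu(u\ge1)\ge c$. For a suitable sequence $\eta_n\to0$, both $\hat f$ and $\hat f+u$ are $\eta_n$-minimisers with probability tending to one. Their distance is at least $c$, so overfitting is not benign.

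If moreover $\beta q<\nu$, put $s_i=\min(n^{-1/\nu},\Delta_i/2)$ and consider the interpolant
$$\tilde f=\sum_iY_i\,\psi((\cdot-X_i)/s_i).\tag{13}$$
The bound $\mathbb P(\Delta_i\le s)\le Cns^\nu$ gives $\mathbb E\,s_i^{-\beta q}\le Cn^{\beta q/\nu}$. Hence $\mathbb E\|\tilde f\|_{l,q}^q\le CT_n^q$, and also $\mathbb E\|\tilde f\|_{k,p}^p\le CT_n^p$. Markov's inequality and Lemma 5 give the last assertion of the theorem.

**Case (b).** Choose $\beta'<\min(\beta,1)$ with $2\beta'/\nu>1/r$. The space $\mathcal B$ embeds in $C^{0,\beta'}$. Choose $y_1<y_2$ such that $\{\varepsilon\le y_1\}$ and $\{\varepsilon\ge y_2\}$ both have positive probability. Put $s=n^{-2/\nu}\log n$.

The expected number of pairs within distance $2s$ is $O(\log^\nu n)$. So, with probability tending to one, the balls $B(X_i,s)$ with $\varepsilon_i\le y_1$ cover mass at least $cns^\nu$, and at least $cn$ indices have $\varepsilon_j\ge y_2$. Condition on the noise and on the first group of inputs. The second group misses all these balls with probability at most $\exp(-cn^2s^\nu)$, which tends to zero.

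Hence two inputs within distance $s$ have labels differing by at least $(y_2-y_1)/2$. It follows that
$$M_n\ge cs^{-\beta'}\ge n^{1/r+c}$$
with probability tending to one.

Take a smooth partition of unity $(\phi_j)$ on the grid of mesh $\sigma=n^{-1/\nu_*}$, obtained by rescaling a fixed one. Let $I$ index the $O(n)$ members that are nonzero at some sample. Fix $\chi\in C_c^\infty$ equal to one on $\mathcal D$, and put $u=\chi-\sum_{j\in I}\phi_j$.

This function vanishes on the sample, and $\|u\|\le Cn^{1/r}$ by (1). It equals one outside a set of $\mu$-measure $O(n\sigma^\nu)=o(1)$. Thus $\hat f$ and $\hat f+u$ are $n^{-c}$-minimisers at distance $1-o(1)$, and overfitting is not benign. ∎

### 3.7 Proof of Theorem 4

Since $t^2=\varrho(t)+\varrho(-t)$, networks compute products and the identity exactly. They therefore compute $\max(t,0)^j=t^{j-2}\varrho(t)$ for $j\ge2$. Hence they compute every atom, with depth and width depending only on $d,k,l$. A combination of $N$ atoms lies in $\mathcal F_{L,CN}$.

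For (i), the interpolant $f_m$ of (11) belongs to $\mathcal F_{L,W}$ if $\kappa$ is small enough in terms of $\zeta$. Every minimal network is then an $n^{-c}$-minimiser in $\mathcal B$, and Theorem 2 applies.

For (ii), the interpolant (13) belongs to $\mathcal F_{L,W}$ for large $n$. Every minimal network has norm at most $2\|\tilde f\|$. Markov's inequality and Lemma 5 conclude the proof. ∎

## 4 Perspectives

The borderline case $\nu=2\beta r>\nu_*$ remains open, and for $\beta>1$ there is a gap between Theorems 2 and 3. Outside the range $\beta q<\nu\le\nu_*$, Theorem 3 shows only that some approximate minimiser fails, and it does not decide the behaviour of $\hat f$ itself. We have not optimised the exponent in the rate $n^{-c}$. Finally, Theorem 4 concerns global norm minimisation, and it would be interesting to know whether a training algorithm can reach the same solutions.
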